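# A Converse to Haussler's Orthant Lemma, and the Limits of $L^1$ Capacity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haussler's sample size bounds for decision theoretic learning are expressed through the *capacity* $\mathcal C(\epsilon)$ of a function class, its largest $L^1$ covering number over all probability measures. He bounds the capacity by counting the orthants met by a randomly translated restriction of the class. We prove a matching lower bound on the capacity of every class of functions into $[0,1]$. Let $\mathcal O(m)$ be the largest expected number of orthants on $m$ points. Then $\ln\mathcal O(m)$ equals $\inf_\epsilon(\ln\mathcal C(\epsilon)+\epsilon m)$ up to absolute multiplicative and additive constants, and the upper growth exponent of $\mathcal O(m)$ is exactly the upper metric dimension.

We also determine how much can be saved by covering in $L^1$ rather than in $L^p$. For $1\le p<\infty$ the $L^p$ capacity satisfies $\mathcal C_p(A\epsilon)\le\mathcal C(\epsilon)^{Kp^2}$ with absolute constants $A$ and $K$, and an example shows that the order $p^2$ is optimal. These comparisons have no logarithmic losses and need no regularity assumptions. As an application, we find up to a constant factor the coarsest scale at which capacity controls relative uniform convergence for bounded quadratic loss.

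# 1 Introduction

The decision theoretic extension of the PAC model in [Hau92] reduces the analysis of overfitting to the estimation of $L^1$ covering numbers. These are bounded in two steps. A probabilistic argument [Hau92, Lemma 4] shows that a class with a large packing must, after a random translation, meet many orthants. Sauer's lemma then bounds the number of orthants in terms of the pseudo dimension. The second step can lose everything, since arbitrarily small oscillations can make the pseudo dimension infinite. This leaves three questions about the rest of the method.

1. Does the first step lose anything? A class might meet many orthants, even at a random translation, and still have small capacity.

2. The first step bounds the metric dimension by the growth exponent of the orthant count. Can this inequality be strict?

3. Haussler prefers $L^1$ covers to $L^\infty$ covers because they can be smaller. How much smaller can they be than $L^p$ covers for finite $p$?

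Our purpose is to answer these questions for arbitrary classes of bounded real-valued functions. This includes classes of infinite pseudo dimension and infinite metric dimension, which the conclusion of [Hau92] lists as needing further study.

## 1.1 The setting

Let $\mathbf F$ be a nonempty class of measurable functions from $Z$ into $[0,1]$. For $1\le p<\infty$, let $\mathcal C_p(\epsilon)$ be the supremum, over probability measures $P$ on $Z$, of the least number of closed $L^p(P)$ balls of radius $\epsilon$ that cover $\mathbf F$. The centers may be any measurable functions into $[0,1]$. The *capacity* is $\mathcal C=\mathcal C_1$, and the *upper metric dimension* is

$$\overline{\mathbf{dim}}(\mathbf F)=\limsup_{\epsilon\to0}\frac{\ln\mathcal C(\epsilon)}{\ln(1/\epsilon)}.$$

For $\vec z\in Z^m$ let $\mathbf F_{|\vec z}=\{(f(z_1),\dots,f(z_m)):f\in\mathbf F\}$. For $T\subseteq\Re^m$ and $r\in\Re^m$, let $sign(T-r)$ be the set of patterns $(1[x_i>r_i])_{i\le m}$ with $x\in T$. With $r$ uniform on $[0,1]^m$, define

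$$\mathcal O(m)=\sup_{\vec z\in Z^m}\mathbf E\,|sign(\mathbf F_{|\vec z}-r)|.$$

Lemma 4 of [Hau92] says that $M$ functions at pairwise $L^1(P)$ distance more than $\epsilon$ give at least $M(1-Me^{-\epsilon m})$ patterns on average, when $\vec z$ is drawn from $P^m$. Taking $M=\min(\mathcal C(\epsilon),\lfloor e^{\epsilon m}/2\rfloor)$, and using $\mathcal O(m)\ge1$ when $M=0$, we get

$$\mathcal O(m)\ge\tfrac18\min\left(\mathcal C(\epsilon),e^{\epsilon m}\right).\tag{1}$$

We call this the *orthant lemma*.

## 1.2 Summary and discussion of results

Our first result reverses (1). Let $\Lambda(m)=\inf_{\epsilon>0}(\ln\mathcal C(\epsilon)+\epsilon m)$. For every class $\mathbf F$ as above and every $m$,

$$\tfrac12\Lambda(m)-\ln8\ \le\ \ln\mathcal O(m)\ \le\ K\Lambda(m),$$

where $K$ is an absolute constant (Theorem 2). The left side comes from (1). The right side is a lower bound on capacity. It shows that there is no class for which the orthant lemma can be improved by more than constant factors in the scale and the exponent.

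In the polynomial range even the constant factor disappears (Theorem 3):

$$\overline{\mathbf{dim}}(\mathbf F)=\limsup_{m\to\infty}\frac{\ln\mathcal O(m)}{\ln m}.$$

For $\{0,1\}$-valued classes $\mathcal O$ is the growth function, and this is the classical identity between entropy exponent and density [Dud78, Ass83]. In that case the converse is immediate, because functions with different patterns are at distance at least $1/m$. Real-valued functions with different patterns can be arbitrarily close.

The standard way around this difficulty is to cover $\mathbf F_{|\vec z}$ in the supremum norm, since a cube of side $2\epsilon$ meets at most $(1+2\epsilon)^m$ orthants on average. This gives $\mathcal O(m)\le e^2\mathcal C(1/m^2)$, which has twice the correct exponent. One can instead use bounds on supremum norm covers in terms of the fat-shattering dimension [ABCH97, RV06, AMM+26], but these introduce logarithmic factors into $\ln\mathcal O(m)$.

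For the third question, we show that for all $1\le p<\infty$ and $\epsilon>0$,

$$\mathcal C_p(A\epsilon)\le\mathcal C(\epsilon)^{Kp^2},$$

with absolute constants $A$ and $K$ (Theorem 4). The order $p^2$ cannot be lowered for any choice of $A$ (Theorem 5). Since $\mathcal C\le\mathcal C_p$, the logarithm of Haussler's capacity is equivalent, up to constants in value and scale, to the uniform $L^2$ entropy used in chaining.

The closest earlier comparisons we know go through the fat-shattering dimension. The theorem of Mendelson and Vershynin [MV03], with the standard lower bound on capacity [BKP97], gives the case $p=2$ with an extra factor of order $\ln(1/\epsilon)$ in the exponent. Rudelson and Vershynin [RV06] remove this factor when the fat-shattering dimension satisfies a regularity condition across scales. That route cannot remove it in general, since the entropy of a VC class can exceed its dimension by just this factor. Recent work [AMM+26, AHMW26] sharpens the scale in bounds based on the fat-shattering dimension. Here we compare covering numbers with each other directly.

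Finally, for quadratic loss on $[0,1]$, we show that the capacity in Haussler's sample size bound can be evaluated at a scale of order $\alpha\sqrt\nu$ instead of $\alpha\nu$, and at no scale of larger order (Theorem 6).

Our absolute constants are very large, and we have not tried to reduce them.

## 1.3 Methods and their sources

The main tool is a theorem on covering by boxes with unequal sides (Theorem 1). We repeatedly split the class into a few parts, so that in each part the large deviations from a center are confined to a smaller set of coordinates.

The splitting uses the fingerprint idea of the container method [KW82, BMS15, ST15], guided by a partition function in the spirit of Campos and Samotij [CS24]. Related questions on traces of set systems are treated in [AMS19].

Random weights inversely proportional to a uniform variable, used in section 4, appear in the precision sampling of [AKO11]. The ball growing argument in that section is a standard device going back to [Awe85]. Our example uses classical estimates on homogeneous sets in graphs [Erd62, Sze84], which we prove in the form needed.

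## 1.4 Organization

Section 2 proves the box covering theorem. Section 3 derives the converse to the orthant lemma, and section 4 gives the exact exponent. Section 5 treats $L^p$ capacities. Section 6 applies the results to learning.

## 1.5 Notation

The letter $K$ denotes an absolute constant, not always the same one. Throughout, $b=e^{100}$. For a vector $\lambda$ and a set of indices $J$, we write $\lambda^J=\prod_{i\in J}\lambda_i$. The norm $\|x\|_1=\sum_i|x_i|$ is not normalized.

The event that a given pattern belongs to $sign(T-r)$ is monotone in each coordinate of $r$, so it is Lebesgue measurable. The same holds for the random covering numbers in section 4.

# 2 Covering by boxes

In this section we turn $L^1$ covers for all measures into covers that control every coordinate.

**Definition 1** *Let $h\ge1$. A set $T\subseteq\Re^n$ is* $h$-small *if, for every vector $w$ of nonnegative weights, $T$ can be covered by at most $e^h$ sets of the form*

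$$\Big\{x:\sum_iw_i|x_i-c_i|\le\sum_iw_i\Big\}.$$

*We call these sets* $w$-balls.

Subsets and translates of $h$-small sets are $h$-small, and the property persists when $h$ is increased. If $\mathcal C(\epsilon)\le e^h$, then $\epsilon^{-1}\mathbf F_{|\vec z}$ is $h$-small for every $\vec z$. To see this, give $z_i$ mass proportional to $w_i$. Weights specified on a subset of the coordinates are taken to be zero elsewhere.

**Theorem 1** *Let $T\subseteq\Re^n$ be $h$-small, $p\ge1$ and $I\subseteq\{1,\dots,n\}$. Suppose the numbers $u_i\ge b$, $i\in I$, satisfy $\sum_{i\in I}u_i^{-p}\le h$. Then $T$ can be split into at most $e^{820p^2h}$ parts so that, on each part, every coordinate $i\in I$ stays in an interval of length $2u_i$.*

The proof relies on two lemmas. The first gives a weighted count of the small sets of coordinates on which a point of $T$ can be large. Write $S(x)=\{i\in I:|x_i|>u_i\}$.

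**Lemma 1** *Let $p\ge1/2$, $u_i\ge b$, $\mu_i=u_i^{-p}$ and $\lambda_i=\mu_i\sqrt{u_i}$ for $i\in I$. Suppose $\sum_{i\in I}\mu_i\le h$. Let $T$ be $h$-small, with $\sum_{i\in I}\mu_i|x_i|\le h$ for all $x\in T$. Put*

$$\mathcal D=\{J:\ |J|\le2h\text{ and }J\subseteq S(x)\text{ for some }x\in T\}.$$

*Then $\sum_{J\in\mathcal D}\lambda^J\le e^{25h}$.*

**Proof.** Let $w_i=u_i^{-1/2}$, so that $\lambda_iw_i=\mu_i$. Since $\lambda_i\le1$, we can form a random set $W\subseteq I$ by including each $i$ independently with probability $\lambda_i$.

For each $J\in\mathcal D$ fix a witness $x^{(J)}\in T$ with $J\subseteq S(x^{(J)})$. Call $J$ *good* if $J\subseteq W$ and

$$\sum_{i\in W\setminus J}w_i\big(1+|x^{(J)}_i|\big)\le4h.$$

This sum has expectation at most $2h$ and is independent of the event $J\subseteq W$. Hence $J$ is good with probability at least $\lambda^J/2$.

Now fix a $W$ for which some set is good. Then $\sum_{i\in W}w_i\le4h+2h/\sqrt b\le5h$. Cover $T$ by at most $e^h$ balls for the weights $(w_i)_{i\in W}$. Suppose $J$ and $J'$ are good and their witnesses $x$ and $x'$ lie in the same ball, so that $\sum_{i\in W}w_i|x_i-x_i'|\le10h$. For $i\in J\setminus J'$,

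$$\sqrt{u_i}<w_i|x_i|\le w_i|x_i-x_i'|+w_i|x_i'|,$$

and the symmetric inequality holds for $i\in J'\setminus J$. Summing, and using that both sets are good, we get

$$\sum_{i\in J\triangle J'}\sqrt{u_i}\le10h+4h+4h=18h.$$

The number of sets $E\subseteq W$ with $\sum_{i\in E}\sqrt{u_i}\le18h$ is at most

$$e^{18h}\prod_{i\in W}\big(1+e^{-\sqrt{u_i}}\big)\le\exp\Big(18h+\sum_{i\in W}w_i\Big)\le e^{23h}.$$

So each ball accounts for at most $e^{23h}$ good sets, and there are at most $e^{24h}$ in all. Taking expectations gives $\sum_{J\in\mathcal D}\lambda^J\le2e^{24h}\le e^{25h}$. □

The second lemma uses this count to lower the exponent $p$.

**Lemma 2** *Let $T$ be $h$-small, $p\ge1/2$, $u_i\ge b$ and $\sum_{i\in I}u_i^{-p}\le h$. Then $T$ can be split into at most $e^{(100p+2)h}$ parts, each with an associated set $I'\subseteq I$ such that*

1. *on that part, every coordinate $i\in I\setminus I'$ stays in an interval of length $2u_i$, and*
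2. $\sum_{i\in I'}u_i^{-(p-1/8)}\le h$.

**Proof.** First split $T$ into at most $e^h$ nonempty pieces, each inside a $\mu$-ball, where $\mu_i=u_i^{-p}$. Fix one piece and translate the center of its ball to the origin. Lemma 1 applies to this piece. In its notation, define

$$G(J)=\sum_{J'\in\mathcal D,\ J'\supseteq J}\lambda^{J'\setminus J}.$$

Then $G(\emptyset)\le e^{25h}$, and $G(J)\ge1$ for $J\in\mathcal D$.

To each $x$ in the piece we assign a *fingerprint* $J\subseteq S(x)$. Start with $J=\emptyset$. As long as some $i\in S(x)\setminus J$ satisfies

$$G(J\cup\{i\})<u_i^{-1/4}G(J),$$

add one such $i$ to $J$. Whenever the current set is in $\mathcal D$, we have

$$\prod_{i\in J}u_i\le\big(G(\emptyset)/G(J)\big)^4\le e^{100h}.\tag{2}$$

By the choice of $b$ this gives $|J|\le h$. The next set therefore has size at most $h+1\le2h$, and is again in $\mathcal D$. By induction the final fingerprint is in $\mathcal D$ and satisfies (2).

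By (2), every fingerprint has $\mu^J\ge e^{-100ph}$. Since $\sum_{J\subseteq I}\mu^J=\prod_i(1+\mu_i)\le e^h$, there are at most $e^{(100p+1)h}$ fingerprints. Split the piece according to fingerprint. This gives the stated number of parts.

For the part with fingerprint $J$, let

$$I'=\{i\in I:G(J\cup\{i\})\ge u_i^{-1/4}G(J)\}.$$

This set contains $J$. By the stopping rule it contains $S(x)$ for every $x$ in the part, which proves the first assertion.

For the second, note that

$$\sum_{i\in I\setminus J}\lambda_iG(J\cup\{i\})=\sum_{J'\in\mathcal D,\ J'\supseteq J}|J'\setminus J|\,\lambda^{J'\setminus J}\le(2h-|J|)G(J).$$

Hence $\sum_{i\in I'\setminus J}\lambda_iu_i^{-1/4}\le2h-|J|$. The terms with $i\in J$ are each at most 1, so

$$\sum_{i\in I'}u_i^{-p+1/4}\le2h.$$

Since $u_i^{1/8}\ge2$, the second assertion follows. □

**Proof of Theorem 1.** Apply Lemma 2 to $T$. Then apply it to each part, with $I'$ in place of $I$ and $p-1/8$ in place of $p$. Continue until the exponent is at most $1/2$. This takes at most $8p$ rounds. In each resulting part, the coordinates not yet confined to intervals form a set $I^*$ with $\sum_{i\in I^*}u_i^{-1/2}\le h$.

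Split each such part among at most $e^h$ balls for the weights $(u_i^{-1/2})_{i\in I^*}$. In a ball with center $c$, classify $x$ by the integers $k_i$, $i\in I^*$, obtained by rounding $(x_i-c_i)/u_i$ toward zero. These integers confine $x_i$ to an interval of length $2u_i$, and they satisfy $\sum_{i\in I^*}\sqrt{u_i}\,|k_i|\le h$. The number of such integer vectors is at most

$$e^h\prod_{i\in I^*}\sum_{k=-\infty}^{\infty}e^{-|k|\sqrt{u_i}}\le e^h\prod_{i\in I^*}\big(1+2u_i^{-1/2}\big)\le e^{3h}.$$

The logarithm of the total number of parts is thus at most $8p(100p+2)h+4h\le820p^2h$. □

# 3 The converse to the orthant lemma

We now use boxes to count orthants. Near a fixed center, a coordinate needs to be resolved finely only if its threshold happens to fall close to that center. We let the sides of the boxes depend on the order of magnitude of this distance. Enough randomness remains in the thresholds that they cut each box in few coordinates.

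**Theorem 2** *There is an absolute constant $K$ such that for every nonempty class $\mathbf F$ of measurable functions into $[0,1]$ and every $m\ge1$,*

$$\tfrac12\Lambda(m)-\ln8\le\ln\mathcal O(m)\le K\Lambda(m),\qquad\text{where }\Lambda(m)=\inf_{\epsilon>0}\big(\ln\mathcal C(\epsilon)+\epsilon m\big).$$

**Proof.** Since $\mathcal C(1/2)=1$, the number $\Lambda(m)$ is finite. If it is zero the first inequality is trivial. Otherwise take $\epsilon=\Lambda(m)/2m$. Then $\ln\mathcal C(\epsilon)\ge\Lambda(m)/2$, and (1) gives the first inequality.

For the second, fix $\vec z$ and an $\epsilon$ with $\mathcal C(\epsilon)<\infty$. If $\mathcal C(\epsilon)=1$, point masses show that each coordinate of $\mathbf F_{|\vec z}$ stays in an interval of length $2\epsilon$. The expected number of patterns is then at most $(1+2\epsilon)^m$. So assume $\mathcal C(\epsilon)\ge2$, and put $h=2\ln\mathcal C(\epsilon)\ge1$.

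Using the empirical measure, cover $\mathbf F_{|\vec z}$ by at most $e^h$ sets

$$T=\{x\in\mathbf F_{|\vec z}:\|x-c\|_1\le\epsilon m\},\qquad c\in[0,1]^m.$$

It suffices to show that $\mathbf E|sign(T-r)|\le e^{K(h+\epsilon m)}$ for each nonempty such $T$.

*Step 1: levels.* Let $U$ be the set of numbers $u=2^jb$, $j=0,1,\dots$, with $\epsilon u^2\le1/4$. The *level* $u_i$ of coordinate $i$ is the largest $u\in U$ with $\epsilon u^2\le|r_i-c_i|$. If there is none, call $i$ *exceptional* and interpret $1/u_i$ as 0.

A coordinate is exceptional with probability at most $4b^2\epsilon$. This also holds when $U$ is empty, since the bound then exceeds 1. For $u\in U$,

$$\epsilon u^2\le\mathbf{Pr}(u_i=u)\le16\epsilon u^2.\tag{3}$$

For the lower bound, consider the thresholds at distance between $\epsilon u^2$ and $2\epsilon u^2\le1/2$ from $c_i$, on the longer side of $c_i$ in $[0,1]$. For the upper bound, the probability is at most $8\epsilon u^2$ if $2u\in U$, and otherwise $16\epsilon u^2>1$. Summing over $U$ gives

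$$\mathbf E(u_i^{-3})\le32\epsilon/b.\tag{4}$$

Let $n_0$ be the number of exceptional coordinates and let $\sigma=\sum_iu_i^{-3}$.

*Step 2: patterns in one box.* Condition on the vector $\vec u$ of levels. The $r_i$ remain independent, and each is uniform on the set of thresholds having its level.

Apply Theorem 1 to $\epsilon^{-1}T$ on the nonexceptional coordinates, with $p=3$ and with $h+\sigma$ in place of $h$. We obtain at most $e^{7380(h+\sigma)}$ parts, depending only on $\vec u$.

Fix a part and a point $y$ in it. On this part a nonexceptional coordinate $i$ stays in a closed interval of length $2\epsilon u_i$, so its sign is constant unless $r_i$ falls in that interval. By (3), this has conditional probability at most $2/u_i$. It is impossible unless

$$|y_i-c_i|\ge\epsilon u_i^2-2\epsilon u_i\ge\epsilon u_i^2/2.$$

Its conditional probability is therefore at most

$$\phi_i(y,u_i)=\min\Big(\frac2{u_i},\ \frac{4|y_i-c_i|}{\epsilon u_i^3}\Big).$$

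Put $\Phi(y,\vec u)=\sum_i\phi_i(y,u_i)$ and $\Phi^*=\sup_{y\in T}\Phi(y,\vec u)$. The conditional expected number of patterns on the part is at most $2^{n_0}\prod_i(1+\phi_i(y,u_i))\le2^{n_0}e^{\Phi^*}$. Summing over the parts and applying the Cauchy–Schwarz inequality,

$$\mathbf E|sign(T-r)|\le e^{7380h}\Big(\mathbf E\,4^{n_0}e^{14760\sigma}\Big)^{1/2}\Big(\mathbf E\,e^{2\Phi^*}\Big)^{1/2}.\tag{5}$$

The first expectation on the right factors over the coordinates. By (4) and the inequality $e^t\le1+2t$ for $0\le t\le1$, it is at most $(1+13b^2\epsilon)^m$.

*Step 3: symmetrization.* It remains to bound the second expectation. By (4), every $y\in T$ has

$$\mathbf E\,\Phi(y,\vec u)\le(128/b)\|y-c\|_1\le\epsilon m.$$

Let $\vec u\,'$ be an independent copy of $\vec u$, with corresponding sum $\sigma'$. By Jensen's inequality,

$$\mathbf E\,e^{2\Phi^*}\le e^{4\epsilon m}\,\mathbf E\sup_{y\in T}e^{\Psi(y)},\qquad\text{where }\Psi(y)=2\Phi(y,\vec u)-4\Phi(y,\vec u\,').$$

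Condition on the unordered pairs $\{u_i,u_i'\}$. This fixes the weights $w_i=4u_i^{-3}+4(u_i')^{-3}$, and leaves an independent fair swap in each coordinate. There are at most $e^h$ points $v$ such that each $y\in T$ satisfies $\sum_iw_i|y_i-v_i|/\epsilon\le4(\sigma+\sigma')$ for one of them. For this $v$ we have $\Psi(y)\le\Psi(v)+16(\sigma+\sigma')$.

Fix $v$, and write $s=\phi_i(v,u_i)$ and $t=\phi_i(v,u_i')$. Averaged over its swap, coordinate $i$ contributes to $e^{\Psi(v)}$ the factor

$$\tfrac12\big(e^{2s-4t}+e^{2t-4s}\big)=e^{-(s+t)}\cosh(3(s-t))\le e^{-(s+t)+\frac92(s-t)^2}\le1,$$

because $0\le s,t\le2/b$. Summing over $v$ and removing the conditioning,

$$\mathbf E\,e^{2\Phi^*}\le e^{h+4\epsilon m}\,\mathbf E\,e^{16(\sigma+\sigma')}\le e^{h+5\epsilon m},$$

where the last step uses (4) again. Substituting in (5) completes the proof. □

For example, if $\ln\mathcal C(\epsilon)=\Theta(\epsilon^{-a})$ for some $a>0$, then $\ln\mathcal O(m)=\Theta(m^{a/(a+1)})$.

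The proof uses many measures on the same sample, and this is unavoidable. Let $\mathbf F$ be the class of finitely supported nonnegative functions on $[0,1]$ whose values sum to at most 1. On $m$ distinct points, a single ball of radius $1/m$ covers $\mathbf F$ under the empirical measure. So the analogue of $\Lambda(m)$ for that measure alone is at most 1.

However, the $k=\lfloor\sqrt m\rfloor$ smallest thresholds have expected sum $k(k+1)/(2m+2)<2/3$. With probability at least $1/3$ their sum is below 1, and then all $2^k$ patterns occur on those coordinates. Thus Theorem 2 fails if capacity is replaced by the random covering numbers of [Hau92, section 3].

# 4 Metric dimension as an orthant exponent

Theorem 2 determines the growth exponent of $\mathcal O(m)$ up to a constant factor. In this section we determine it exactly. Near any one center, the thresholds act like random weights on the coordinates. The law of these weights does not depend on the center, so a single random measure accounts for all centers at once.

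**Theorem 3** *For every nonempty class $\mathbf F$ of measurable functions into $[0,1]$,*

$$\overline{\mathbf{dim}}(\mathbf F)=\limsup_{m\to\infty}\frac{\ln\mathcal O(m)}{\ln m},$$

*where both sides may be infinite.*

**Proof.** Taking $m=\lceil\epsilon^{-1}\ln^2(1/\epsilon)\rceil$ in (1) shows that the left side is at most the right side.

For the reverse inequality, suppose $\overline{\mathbf{dim}}(\mathbf F)<D<\infty$. Then $\mathcal C(\epsilon)\le a\epsilon^{-D}$ for some $a\ge1$ and all $0<\epsilon\le1$. Fix $0<\theta<1$, put $\tau=m^{-\theta}$, and let $T=\mathbf F_{|\vec z}$ with $\vec z\in Z^m$. We assume that $m$ is large in terms of $a$, $D$ and $\theta$.

*Step 1: a random metric.* Let $V$ be uniform on $[0,1]^m$, and define

$$w_i=\frac1{\max(V_i,1/m)},\qquad\Omega=\sum_iw_i,\qquad d_V(x,y)=\sum_iw_i|x_i-y_i|.$$

Note that $d_V(x,y)\ge\|x-y\|_1$. For $Q\subseteq T$, let $B_V(Q)$ be the least number of sets of $d_V$-diameter at most $\tau$ that cover $Q$, and let $g(Q)=\mathbf E\,B_V(Q)$. Since $\Omega\le m^2$,

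$$B_V(T)\le\mathcal C(\tau/2\Omega)\le a(2\Omega/\tau)^D\le L,\qquad\text{where }L=a(2m^3)^D.$$

The variable $\Omega/m$ is a sum of independent variables in $[0,1]$, with total mean $1+\ln m$. Hence $\mathbf Ee^{\Omega/m}\le(em)^2$, and $\mathbf{Pr}(\Omega/m>2\ln(em)+t)\le e^{-t}$. It follows that $\mathbf E\,\Omega^D=O((m\ln m)^D)$, and so

$$g(T)\le m^{D+2\theta D}.\tag{6}$$

*Step 2: clusters.* We remove clusters from $T$ one at a time. Choose a center $c$ in the remaining set $R$, and let $R_j=\{x\in R:\|x-c\|_1\le j\tau\}$. Since $1\le g(R_j)\le L$, some integer $0\le j\le\log_2L$ has $g(R_{j+1})\le2g(R_j)$. Remove $R_{j+1}$ as a cluster, and call $R_j$ its core.

The centers are more than $\tau$ apart in a bounded set, so the process ends. For large $m$, each cluster lies within $\|\cdot\|_1$-distance 1 of its center. Points of different cores are more than $\tau$ apart, so no set of $d_V$-diameter at most $\tau$ meets two cores. Therefore

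$$\sum_{\text{clusters }Q}g(Q)\le2\sum_{\text{cores }Q'}g(Q')\le2g(T).\tag{7}$$

*Step 3: patterns in one cluster.* Fix a cluster $Q$ with center $c$. Given $r$, let $V_i$ be the length of $\{s\in[0,1]:|s-c_i|\le|r_i-c_i|\}$. Then $V$ is uniform on $[0,1]^m$, and $|r_i-c_i|\ge V_i/2$.

Split $Q$ into $B_V(Q)$ sets of $d_V$-diameter at most $\tau\le1/4$. Fix one of them and a point $y$ in it. Suppose some $x$ in this set has a sign different from that of $c$ in coordinate $i$. Then

$$V_i/2\le|x_i-c_i|\le|y_i-c_i|+(V_i+1/m)/4,$$

so that $V_i\le4|y_i-c_i|+1/m$.

Choose, independently of $r$, a set $Q_0\subseteq Q$ that approximates every point of $Q$ within $1/m$ in $\|\cdot\|_1$. We can take $|Q_0|\le\mathcal C(1/(2m^2))\le L$. Let

$$N=\max_{v\in Q_0}\big|\{i:V_i\le4|v_i-c_i|+5/m\}\big|.$$

On each of the $B_V(Q)$ sets, at most $N$ signs can vary. Hence $|sign(Q-r)|\le B_V(Q)2^N$.

For fixed $v$, the count in the definition of $N$ is a sum of independent indicators with total mean at most 9. So $\mathbf E\,2^{N/\theta}\le L\exp(9\cdot2^{1/\theta})$. By Hölder's inequality and the bounds $1\le B_V(Q)\le L$,

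$$\mathbf E|sign(Q-r)|\le\Big(\mathbf E\,B_V(Q)^{1/(1-\theta)}\Big)^{1-\theta}\Big(\mathbf E\,2^{N/\theta}\Big)^\theta\le K_\theta L^{2\theta}g(Q),$$

where $K_\theta$ depends only on $\theta$.

Summing over the clusters and using (6) and (7), we get $\mathcal O(m)=O(m^{D+8\theta D})$. Now let $\theta\to0$ and $D\to\overline{\mathbf{dim}}(\mathbf F)$. □

# 5 Capacity in $L^1$ and in $L^p$

We return to Theorem 1 and use it to compare covering numbers. A set of functions separated in $L^p$ remains separated by boxes on a suitable random set of coordinates.

**Theorem 4** *There is an absolute constant $K$ such that for every nonempty class $\mathbf F$ of measurable functions into $[0,1]$, every $1\le p<\infty$ and every $\epsilon>0$,*

$$\mathcal C_p(4b\epsilon)\le\mathcal C(\epsilon)^{Kp^2}.$$

**Proof.** We may assume that $4b\epsilon<1$ and $\mathcal C(\epsilon)<\infty$. If $\mathcal C(\epsilon)=1$, any two members of $\mathbf F$ differ by at most $2\epsilon$ everywhere, and the result is clear. Otherwise put $h=2\ln\mathcal C(\epsilon)$.

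Fix $P$. Let $\mathbf G\subseteq\mathbf F$ be a finite set of at least two functions at pairwise $L^p(P)$ distance more than $4b\epsilon$, and let $H=\ln|\mathbf G|$. A maximal separated set is a cover, so it suffices to show that $H\le Kp^2h$.

Take a Poisson process of points $(z_i,u_i)$ in $Z\times[b,1/\epsilon]$, with the finite intensity measure

$$2Hb^{-p}\,p\,u^{p-1}\,du\,dP(z).$$

For distinct $f,g\in\mathbf G$ put $\Delta=|f-g|/2\epsilon$, and say that $(z,u)$ *separates* them if $\Delta(z)>u$. The expected number of separating points is

$$2Hb^{-p}\int\max(\Delta^p-b^p,0)\,dP\ge2H(2^p-1)\ge2H.$$

So the probability that some pair is unseparated is at most $\binom{|\mathbf G|}2e^{-2H}<1/2$. Also, $\mathbf E\sum_iu_i^{-(p+1)}\le2pHb^{-(p+1)}$. By Markov's inequality there is a realization in which every pair is separated and

$$\sum_iu_i^{-(p+1)}\le4pHb^{-(p+1)}.$$

Apply Theorem 1 to $\epsilon^{-1}\mathbf G_{|\vec z}$, with exponent $p+1$ and with $h+4pHb^{-(p+1)}$ in place of $h$. No part can contain two members of $\mathbf G$. Hence

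$$H\le820(p+1)^2\big(h+4pHb^{-(p+1)}\big)\le820(p+1)^2h+H/2,$$

which gives $H\le6560p^2h$. □

One might expect the right exponent to be linear in $p$, as it is for a class of sets whose capacity grows like a fixed power of $1/\epsilon$. The following example shows that it is quadratic.

**Theorem 5** *For every $p\ge1$ and $A\ge1$ there are a finite class of $\{0,1\}$-valued functions and an $\epsilon>0$ such that $\mathcal C(\epsilon)\ge2$ and*

$$\mathcal C_p(A\epsilon)\ge\mathcal C(\epsilon)^{p^2/23}.$$

**Proof.** Let $s$ be a large integer, $n=16^s$ and $t_0=64s$. There is a graph on $n$ vertices in which every set of at least $t_0$ vertices has edge density between $1/4$ and $3/4$. Indeed, by Hoeffding's inequality a uniformly random graph fails to have this property with probability at most

$$\sum_{t\ge t_0}2n^te^{-t(t-1)/16}\le\sum_{t\ge t_0}2\cdot2^{-t}<1.$$

Call a set of vertices *homogeneous* if it is a clique or an independent set. Every such set has fewer than $t_0$ vertices. Let $\mathbf F$ be the class of indicator functions of homogeneous sets, and let $\epsilon=n^{-1/p}/(3A)$. A point mass shows that $\mathcal C(\epsilon)\ge2$.

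We first bound $\mathcal C_p$ from below. By Ramsey's theorem, every $4^s$ vertices include a homogeneous set of size $s$. Double counting gives

$$|\mathbf F|\ge\binom ns\Big/\binom{4^s}s\ge(n/4^s)^s=4^{s^2}.$$

Under the uniform measure, distinct members of $\mathbf F$ are at $L^p$ distance at least $n^{-1/p}=3A\epsilon$. Thus $\ln\mathcal C_p(A\epsilon)\ge s^2\ln4$.

To bound $\mathcal C$ from above, let $q(t)$ be the largest number of cliques, including the empty one, inside a set of at most $t$ vertices. A set of $t\ge t_0$ vertices contains a vertex with at most $3t/4$ neighbors in the set. So $q(t)\le q(t-1)+q(3t/4)$, and therefore $q(t)\le2^{t_0}+t\,q(3t/4)$. Iterating,

$$q(t)\le2^{t_0}(t+1)^{4\ln t}.$$

The same bound holds for independent sets.

Given any $P$, at most $t=t_0/\epsilon$ vertices have mass at least $\epsilon/t_0$. Deleting all the other vertices from a homogeneous set moves its indicator by at most $\epsilon$ in $L^1(P)$. Hence, as $s\to\infty$ with $p$ and $A$ fixed,

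$$\ln\mathcal C(\epsilon)\le(t_0+1)\ln2+4\ln^2(t+1)=\big(4\ln^216+o(1)\big)\frac{s^2}{p^2}.$$

Since $4\ln^216<23\ln4$, the result follows for large $s$. □

# 6 Sample size bounds for quadratic loss

We now apply Theorem 4 to learning. Let $\mathcal H$ be a space of decision rules from $X$ into $[0,1]$, let outcomes lie in $[0,1]$, and let $l(y,a)=(a-y)^2$. Write $\hat{\mathbf r}_f$ and $\mathbf r_f$ for the empirical and true risk of $f\in\mathcal H$, and let $d_\nu(s,t)=|s-t|/(\nu+s+t)$. We assume that the class of loss functions is permissible, the measurability condition of [Pol84, Hau92]. Capacities in this section are those of $\mathcal H$.

For this loss, Theorem 9 of [Hau92] gives a sample size bound in terms of $\mathcal C(\alpha\nu/16)$. When $\nu$ is small, a coarser scale is enough.

**Theorem 6**

1. *There is an absolute constant $K$ with the following property. Let $0<\alpha,\delta<1$ and $\nu>0$, and draw*
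$$m\ge\frac K{\alpha^2\nu}\Big(\ln\mathcal C\big(\alpha\sqrt\nu/(24b)\big)+\ln\frac4\delta\Big)$$
*independent examples from any distribution. Then $\mathbf{Pr}(\exists f\in\mathcal H:d_\nu(\hat{\mathbf r}_f,\mathbf r_f)>\alpha)\le\delta$.*

2. *For all $0<\alpha,\nu\le1/4$ there is a countable $\mathcal H$ with $\mathcal C(2\alpha\sqrt\nu)=1$ such that, for every $m$, this probability is 1 under some distribution.*

**Proof.** Lemma 13 of [Hau92] bounds the probability by $4Ne^{-\alpha^2\nu m/8}$, provided the loss vectors on every sample of length $2m$ have an $\alpha/4$-cover of size at most $N$ in a pseudo metric $\vec d_\nu$. To compute $\vec d_\nu$ between two vectors, split the sample into two halves, take the $d_\nu$ distance between the means of the two vectors on each half, and add. Then maximize over the splittings that separate position $i$ from position $m+i$ for every $i$.

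For $s,t\ge0$ we have $\nu+s^2+t^2\ge\sqrt{2\nu}\,(s+t)$, and so $d_\nu(s^2,t^2)\le|s-t|/\sqrt{2\nu}$. Apply this to the root mean square errors of two rules on each half. If the rules are at empirical $L^2$ distance $\eta$ on the whole sample, their $L^2$ distances on the two halves sum to at most $2\eta$. Their loss vectors are therefore at $\vec d_\nu$ distance at most $\eta\sqrt{2/\nu}$. So we may take $N=\mathcal C_2(\alpha\sqrt\nu/6)$, and Theorem 4 gives part (1).

For part (2), let $X$ be the integers. Let $\mathcal H$ consist of the functions equal to $(1+4\alpha)\sqrt\nu$ on a finite set and to $\sqrt\nu$ elsewhere. All of them are within $2\alpha\sqrt\nu$ of one constant function.

Let $y=0$, and let $x$ be uniform on a finite set much larger than $m$. The rule that takes its larger value exactly on the sample has empirical risk $(1+4\alpha)^2\nu$. Its true risk is as close to $\nu$ as we please, uniformly over samples. Since

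$$d_\nu\big((1+4\alpha)^2\nu,\nu\big)=\frac{(1+4\alpha)^2-1}{2+(1+4\alpha)^2}\ge\frac{8\alpha}6>\alpha,$$

the result follows. □

# 7 Conclusion

For bounded real-valued classes, counting orthants at a random translation determines the capacity up to constants in the scale and the exponent, and determines the upper metric dimension exactly. Any larger slack in Haussler's pseudo dimension bound comes from the passage to a worst case translation and Sauer's lemma. Covering in $L^1$ instead of $L^p$ saves, after a constant change of scale, a factor of order at most $p^2$ in the entropy, and this saving can occur.

Several matters remain open. Our constants are far too large for numerical use. Theorem 3 leaves a factor $m^{o(1)}$ undetermined in $\mathcal O(m)$. Finally, Haussler defines capacity for functions into any bounded metric space. The last step in the proof of Theorem 1 counts integer vectors, and we do not know what form Theorem 4 takes in that generality.

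# References

[ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4):615–631, 1997.

[AHMW26] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[AKO11] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *Proc. 52nd IEEE FOCS*, 2011.

[AMM+26] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[AMS19] N. Alon, G. Moshkovitz, and N. Solomon. Traces of hypergraphs. *J. London Math. Soc.*, 100:498–517, 2019.

[Ass83] P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 33(3):233–282, 1983.

[Awe85] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4):804–823, 1985.

[BKP97] P. Bartlett, S. Kulkarni, and S. Posner. Covering numbers for real-valued function classes. *IEEE Trans. Inform. Theory*, 43(5):1721–1724, 1997.

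[BMS15] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 28:669–709, 2015.

[CS24] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv preprint, 2024.

[Dud78] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6(6):899–929, 1978.

[Erd62] P. Erdős. On the number of complete subgraphs contained in certain graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 7:459–464, 1962.

[Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100(1):78–150, 1992. Numbering follows the January 1992 manuscript.

[KW82] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172, 1982.

[MV03] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 152:37–55, 2003.

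[Pol84] D. Pollard. *Convergence of Stochastic Processes.* Springer-Verlag, 1984.

[RV06] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 164:603–648, 2006.

[ST15] D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 201:925–992, 2015.

[Sze84] L. A. Székely. On the number of homogeneous subgraphs of a graph. *Combinatorica*, 4:363–372, 1984.
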